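# Gradient Descent Beyond the Critical Step Size: Trace Maps and a Quasicrystal Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that gradient descent in scalar factorization is, up to an exchange of coordinates and signs, the trace map of the substitution $a\to aab$, $b\to abb$. This explains why its convergence region is an ellipsoid, and it lets us describe the dynamics outside that ellipsoid. For almost every initialization, infinitely many step sizes above the critical one lead to convergence. They accumulate at the critical value and are dense in a Cantor-type set, whose covering numbers we determine away from the endpoints. As $\ell_2$ regularization is switched off, the convergence region tends to the ellipsoid together with a Cantor family of spikes. Conversely, the critical step size gives a Lyapunov function for the trace map. We use it to prove that the Schrödinger operator of this substitution has a spectrum of box-counting dimension zero at every nonzero coupling.

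## 1 Introduction

The loss $\frac12(u^\top v-y)^2$ is a standard model for training with large step sizes (Lewkowycz et al., 2020; Wang et al., 2022). Liang and Montúfar (2025) computed its critical step size. They showed that the convergence region is an ellipsoid up to a null set, and that on its boundary the rescaled residual follows the Chebyshev map $z\mapsto z^3-3z$ whatever the target. They also showed that $\ell_2$ regularization produces a self-similar boundary with spikes.

Their formula describes almost every pair of initialization and step size. We study the pairs it leaves out, and ask:

> *For a fixed initialization, which step sizes above the critical one still lead to convergence?*
>
> *What does the regularized convergence region become when the regularization tends to zero?*

Both answers involve the same set. It is hard to reach by hyperbolic dynamics, because outside the ellipsoid every trajectory either stops or is unbounded. We reach it through an algebraic identity. Write the parameters as traces of two matrices $A,B\in SL_2$. One gradient step then replaces $(A,B)$ by $(AAB,ABB)$. The ellipsoid is where the matrices can be chosen unitary. Outside it they are transfer matrices of a one-dimensional quasicrystal, and the set we seek is its spectrum.

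### 1.1 Main Contributions

- We express every iterate as the trace of a word in two fixed matrices. The ellipsoid and the Chebyshev map follow at once (Theorem 1).
- We classify all supercritical trajectories. Along lines that miss the ellipse, those that avoid the generic blow-up form a Cantor set, coded by all sequences in three symbols. Its covering numbers satisfy $\log N(\varepsilon)\sim(\log\log\frac1\varepsilon)^2/(2\log 2)$ (Theorem 2).
- For almost every initialization, the convergent step sizes accumulate at the critical one from above and locally obey the same covering law (Theorem 3).
- We identify the limit of the convergence region under vanishing regularization (Theorem 4).
- We exhibit a primitive two-letter substitution whose Schrödinger operator has zero-dimensional spectrum at every nonzero coupling (Theorem 5).

### 1.2 Related Work

**Scalar Factorization at Large Step Sizes.** The closest work is Liang and Montúfar (2025). We use their Lyapunov function $Q$ and their partition of the plane into three branches. They also showed that supercritical convergence can only occur in finitely many steps. Moon (2026) derived the monotonicity of $Q$ from a polynomial identity, which is (5) below, and extended the method to rank-one problems. Balasubramanian (2026) computed the points that reach a minimizer in one step, and Hofmann (2026) studied the same map past the edge of stability. To our knowledge, the finite-time convergence set has so far been treated as a null set to discard, and the link with trace maps has not been noticed. Fractal sets of convergent step sizes were observed numerically in neural networks by Sohl-Dickstein (2024).

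**Trace Maps and Substitution Operators.** Trace maps go back to Kohmoto, Kadanoff and Tang (1983). Describing a spectrum by nested bands is the method of Sütő (1987), and conservation of $\operatorname{tr}AB^{-1}$ is familiar from period doubling (Bellissard, Bovier and Ghez, 1991). The facts about $SU(2)$ characters are classical (see Goldman, 2009), as is monotonicity of paths in $SL_2(\mathbb R)$ (see Avila and Krikorian, 2015).

Aperiodic primitive substitutions give spectra of measure zero (Lenz, 2002), but the standard examples have positive dimension. For invertible two-letter substitutions the dimension tends to one at weak coupling (Mei, 2013). For period doubling it is bounded below (Liu, Qu and Yao, 2021), and for Thue–Morse it equals one (Liu and Lv, 2026). Zero-dimensional spectra are known for limit-periodic potentials built by approximation (Damanik and Fillman, 2020; Fillman, Gradner and Hendricks, 2025). We know of no published example given by a primitive substitution.

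## 2 Preliminaries

We run gradient descent with step size $\eta$ on
$$L(u,v)=\tfrac12(u^\top v-y)^2+\tfrac\lambda2(\|u\|^2+\|v\|^2),\qquad \theta=(u,v)\in\mathbb R^{2d}.$$
Except in Theorem 4, $\lambda=0$. Put
$$z=u^\top v-y,\qquad w=\|\theta\|^2,\qquad r=\tfrac14\Big(w+\sqrt{w^2-16yz}\Big).$$
The function $Q$ of Liang and Montúfar is $4r$. Their critical step size is $\eta^*=\min\{1/|y|,\eta_c\}$, where $\eta_c(\theta)=2/r(\theta)$. We read $1/0$ as $\infty$.

Each step multiplies $u+v$ and $u-v$ by scalars. Define $\bar u,\bar v\in\mathbb R$ by $\bar u\pm\bar v=\|u\pm v\|$. Passing to $(\sqrt\eta\,\bar u,\sqrt\eta\,\bar v,\eta y,\eta\lambda)$ reduces the dynamics to $d=1$ and $\eta=1$, and this reduction pulls null sets back to null sets. Except in Theorem 3, we use this normal form:
$$G(u,v)=(u-zv,\ v-zu),\qquad z=uv-y,\qquad |y|\le2 .$$
A *state* is a triple $x=(u,v,y)$ with $|y|\le 2$. A subscript $n$ denotes the value after $n$ steps.

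Let $\mathcal E_y=\{\theta: r\le2\}$. For $|y|<2$ this is the filled ellipse $\{D\le0\}$, where
$$D=w-yz-4=u^2+v^2+y^2-uvy-4 .$$
For $y=\pm2$ it is the segment $\{u=\pm v,\ |u|\le2\}$. A state is *supercritical* if $r>2$. Our main object is the closed set
$$\mathcal K=\bigcap_{n\ge0}\mathcal K^{(n)},\qquad \mathcal K^{(n)}=\{x:\min(|u_n|,|v_n|)\le2\}.$$
We write $\mathcal K_y\subset\mathbb R^2$ for its slice at a fixed target.

The *itinerary* of a state is the sequence $\omega_0\omega_1\cdots$ with $\omega_n=-,\,0,\,+$ according as $z_n\le-1$, $|z_n|<1$, $z_n\ge1$. Let $m_n$ be the number of nonzero letters among $\omega_0,\dots,\omega_{n-1}$.

Finally, let $N(X,\varepsilon)$ be the least number of intervals of length $\varepsilon$ that cover $X\subset\mathbb R$. The covering law that appears throughout is
$$\log N(X,e^{-T})=\Phi(T)+O(\log T),\qquad \Phi(T)=\frac1{2\log2}\Big(\log\frac T{\log T}\Big)^2,\qquad T\to\infty. \tag{1}$$
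A set obeying (1) has box-counting and Hausdorff dimension zero.

## 3 Scalar Factorization

Proofs for this section are in Appendices A–D.

### 3.1 Gradient Descent Is a Trace Map

**Theorem 1.** *For every state there are $A_0,B_0\in SL_2(\mathbb C)$ with $\operatorname{tr}A_0=u_0$, $\operatorname{tr}B_0=v_0$ and $\operatorname{tr}A_0B_0^{-1}=y$. For any such pair, set*
$$A_{n+1}=A_nA_nB_n,\qquad B_{n+1}=A_nB_nB_n .$$

- ***Trace Formula:*** *We have $z_n=\operatorname{tr}A_nB_n$. The iterate $(u_n,v_n)$ equals $(\operatorname{tr}A_n,\operatorname{tr}B_n)$ for even $n$, and $-(\operatorname{tr}B_n,\operatorname{tr}A_n)$ for odd $n$.*
- ***Unitarity:*** *The pair can be chosen in $SU(2)$ if and only if $\theta_0\in\mathcal E_y$. Such a pair commutes if and only if $D=0$.*

The ellipse is thus invariant because $SU(2)$ is a group. In particular $\mathcal E_y\subset\mathcal K_y$. On its boundary $A_1B_1=(A_0B_0)^3$, which gives $z\mapsto z^3-3z$ for every target.

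### 3.2 Convergence Above the Critical Step Size

Call a line $\ell=\{(t,kt+h):t\in\mathbb R\}$ *admissible* if $k\ne0$ and $\ell$ misses $\mathcal E_y$. Every supercritical point lies on such a line. We identify $\ell$ with $\mathbb R$ through $t$.

**Theorem 2.** *Let $|y|\le2$.*

- ***Three Outcomes:*** *Every supercritical trajectory does exactly one of the following.*
  1. *It lies in $\mathcal K_y$ and reaches a global minimizer in finitely many steps.*
  2. *It lies in $\mathcal K_y$ and diverges, with $m_n\to\infty$ and $\log\|\theta_n\|\asymp2^{m_n}$.*
  3. *It starts outside $\mathcal K_y$, and $3^{-n}\log\|\theta_n\|$ has a finite positive limit.*
- ***Cantor Structure:*** *If $\ell$ is admissible, then $\mathcal K_y\cap\ell$ is a disjoint union of two compact sets. The itinerary maps each of them homeomorphically onto $\{-,0,+\}^{\mathbb N}$. The convergent initializations are those whose itinerary is eventually zero, so they are dense in $\mathcal K_y\cap\ell$.*
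- ***Covering Law:*** *If $\ell$ is admissible, then $\mathcal K_y\cap\ell$ obeys (1).*

Since $m_n\le n$, the possible speeds of divergence have a gap: $\log\|\theta_n\|$ is either of order $3^n$ or $O(2^n)$. The second outcome consists of repeated catapults, each of which roughly squares the norm. This squaring is what makes $\mathcal K_y$ so thin.

We now fix the initialization and vary the step size, in the original variables.

**Theorem 3.** *Fix $d\ge1$ and $y\in\mathbb R$. Let $\Lambda(\theta)$ be the set of $\eta\in(\eta_c(\theta),2/|y|)$ for which gradient descent from $\theta$ converges to a global minimizer. The following holds for almost every $\theta\in\mathbb R^{2d}$.*

- ***Accumulation:*** *$\Lambda(\theta)$ is countably infinite, has no isolated points, and has infimum $\eta_c(\theta)$.*
- ***Covering Law:*** *$\Lambda(\theta)\cap J$ obeys (1) for every compact interval $J\subset(\eta_c(\theta),2/|y|)$ whose interior meets $\Lambda(\theta)$.*

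This is consistent with Liang and Montúfar's theorem, which excludes a null set of pairs $(\theta,\eta)$. It shows that one cannot exclude only a null set of initializations. For almost every $\theta$, the supremum of the convergent step sizes is strictly larger than $\eta^*(\theta)$.

### 3.3 Vanishing Regularization Does Not Restore the Ellipse

The minimizers reached in Theorem 3 are unstable. However, weight decay can carry a trajectory from near such a minimizer into the ellipse. Let $\mathcal D_\lambda\subset\mathbb R^2$ be the set of initializations that converge to a global minimizer of the regularized loss.

**Theorem 4.** *Let $|y|<1$. Then $\mathcal D_\lambda\to\mathcal K_y$ as $\lambda\downarrow0$, in the following sense.*

- ***Outer Bound:*** *If a compact set misses $\mathcal K_y$, then for all small $\lambda>0$ every trajectory starting in it diverges.*
- ***Inner Bound:*** *If an open set meets $\mathcal K_y$, then for all small $\lambda>0$ it meets $\mathcal D_\lambda$ in a set of positive measure.*

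So the limiting positions of the spikes are already fixed by the unregularized problem. Small regularization thickens the null set $\mathcal K_y\setminus\mathcal E_y$.

## 4 From Optimization to Quasicrystals

Let $\sigma(a)=aab$ and $\sigma(b)=abb$. The fixed point of $\sigma$ is known as Stewart's choral sequence. Let $\xi\in\{a,b\}^{\mathbb Z}$ be any sequence each of whose finite subwords occurs in some $\sigma^n(a)$. Define $H$ on $\ell^2(\mathbb Z)$ by
$$(H\psi)_j=\psi_{j+1}+\psi_{j-1}+V_{\xi_j}\psi_j .$$

**Theorem 5.** *For all real $V_a\neq V_b$,*
$$\operatorname{spec}H=\{E\in\mathbb R:(E-V_a,\,E-V_b)\in\mathcal K_2\}.$$
*This spectrum is a Cantor set obeying (1). In particular, its box-counting and Hausdorff dimensions are zero.*

The proof is in Appendix E. For the Fibonacci substitution the Fricke polynomial $D$ is conserved, and this organizes the whole theory. Here $D$ is not even monotone. Its role is taken by $r$, which is twice the reciprocal of the step size threshold $\eta_c$.

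## 5 Conclusion

Gradient descent in scalar factorization iterates a substitution on pairs of matrices. Its convergence region, its boundary dynamics, its exceptional step sizes and the limit of its regularized spikes can all be read from this description.

**Limitations.** The trace formula is specific to the squared loss and two factors. We prove nothing about matrix factorization from general initializations. Theorem 4 gives no rate in $\lambda$.

**Future Directions.** The covering law in Theorem 3 holds away from $\eta_c$, and the box-counting dimension of $\Lambda(\theta)$ near $\eta_c$ remains open. It would also be interesting to know which other optimizers are trace maps.

# Appendix

- Appendix A: The trace formula
- Appendix B: Supercritical orbits and paths
- Appendix C: Dynamics along admissible lines
- Appendix D: Step sizes and regularization
- Appendix E: The Schrödinger operator

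A prime on a state variable denotes its value after one step. The positive constants $c,C$ may change from line to line. They never depend on $n$, on $T$, or on a word.

## A The trace formula

### A.1 Preliminary results

Put $p=(u+v)/2$ and $q=(u-v)/2$. Then $r$ is the larger eigenvalue of
$$\begin{pmatrix}p^2-y&pq\\pq&q^2+y\end{pmatrix},\quad\text{with characteristic polynomial}\quad \chi_x(\rho)=\rho^2-\tfrac w2\rho+yz. \tag{2}$$
This matrix is $\operatorname{diag}(-y,y)$ plus a positive semidefinite matrix of rank at most one and norm $w/2$. Hence $r\ge|y|$, the other eigenvalue is at most $|y|$, and $|r-w/2|\le|y|$.

Since $\chi_x(2)=-D$, supercritical states have $D\ge0$, and $\mathcal E_y=\{D\le0\}$ for $|y|<2$. For $y=\pm2$, the description of $\mathcal E_y$ follows by inspecting the diagonal entries in (2).

Given $k,h$, let $\Delta=h^2-4(1-yk+k^2)$ and define
$$A(t)=\begin{pmatrix}t&-1\\1&0\end{pmatrix},\qquad B(t)=\begin{pmatrix}k&\frac{\sqrt\Delta+h}2\\ \frac{\sqrt\Delta-h}2&y-k\end{pmatrix}A(t). \tag{3}$$
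Both matrices have determinant one, and $\operatorname{tr}A=t$, $\operatorname{tr}B=kt+h$, $\operatorname{tr}AB^{-1}=y$.

### A.2 Proof of Theorem 1

Existence follows from (3). For $M\in SL_2$ we have $M+M^{-1}=(\operatorname{tr}M)I$. Therefore
$$\operatorname{tr}AB=uv-y=z,\qquad\operatorname{tr}A^2B=uz-v,\qquad\operatorname{tr}AB^2=vz-u .$$
Moreover $(A^2B)(AB^2)^{-1}=A(AB^{-1})A^{-1}$ has trace $y$. So the substitution preserves $y$ and acts on $(u,v)$ as $R\circ G$, where $R(u,v)=(-v,-u)$. The involution $R$ commutes with $G$ and preserves $z$. This proves the trace formula.

Identify $SU(2)$ with the unit quaternions, with inner product $\frac12\operatorname{tr}AB^{-1}$. The Gram matrix of $1,A,B$ is
$$\frac12\begin{pmatrix}2&u&v\\u&2&y\\v&y&2\end{pmatrix},$$
and its determinant is $-D/4$. A unitary pair exists exactly when this matrix is positive semidefinite. For $|y|<2$ this means $D\le0$. For $y=\pm2$ it means $u=\pm v\in[-2,2]$. Finally, two quaternions $A,B$ commute exactly when $1,A,B$ are linearly dependent. ∎

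In this picture $v-ku=2\langle1,B-kA\rangle$ and $|B-kA|^2=1-yk+k^2$. Rotating the pair $A,B$ in $\mathbb R^4$ shows that a line with $k\ne0$ is admissible if and only if $\Delta>0$. The matrices (3) are then real.

## B Supercritical orbits and paths

### B.1 Growth of orbits

Direct expansion gives
$$p'=(1-z)p,\quad q'=(1+z)q,\quad z'=z(z^2-3-D),\quad w'=(1+z^2)w-4z(z+y). \tag{4}$$
Substituting into (2) gives Moon's identity
$$\chi_{x'}(\rho)=\Big(1+\frac{2yz}\rho+z^2\Big)\chi_x(\rho)-\Big(1-\frac2\rho\Big)(\rho^2-y^2)z^2. \tag{5}$$

**Lemma 6 (Basic dynamics).** *Let $x$ be supercritical.*

- *(a) We have $r'\ge r$, with strict inequality if $z\ne0$.*
- *(b) If $0<|z|\le1$, then $z'/z\le-2$.*
- *(c) If $q=0$, then $z_n>2$ for all $n$. If $p=0$, then $z_n<-2$ for all $n$. In both cases $x\notin\mathcal K$.*
- *(d) The set $\{|u|,|v|>2\}$ is forward invariant, so $\mathcal K^{(n+1)}\subset\mathcal K^{(n)}$. On this set $3^{-n}\log\|\theta_n\|$ has a finite positive limit, and the sign of $z_n$ is eventually constant.*

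*Proof.* For (a), put $\rho=r$ in (5). This gives $\chi_{x'}(r)\le0$, strictly if $z\neq0$. Part (b) follows from (4) and $D\ge0$.

For (c), the line $q=0$ is invariant, and on it (2) gives $z_n=r_n\ge r_0>2$. Hence $|u_n|=|v_n|=|p_n|\ge(r_0-1)^n|p_0|\to\infty$. The case $p=0$ is the same, with $z_n=-r_n$.

For (d), we have $|u'|\ge|u|(v^2-1)-2|v|$. Thus
$$|u'|-|u|\ge2(|v|-2)(|v|+1)>0,$$
and likewise for $v$. So both coordinates increase to infinity in modulus. Along the orbit, $u'=-uv^2(1+o(1))$ and $v'=-u^2v(1+o(1))$. Up to errors $o(1)$, each step triples $\log|uv|$ and negates $\log|u/v|$. It also eventually preserves the sign of $uv$. The claims follow. ∎

Put $U_n=\max(2,|u_n|,|v_n|)$. Then $U_n^2/2-2\le r_n\le U_n^2+2$.

**Lemma 7 (Growth).** *Uniformly on compact sets of supercritical states, every $x\in\mathcal K^{(n)}$ satisfies*
$$c\,2^{m_n}\le\log U_n\le C\,2^{m_n}.$$

*Proof.* We always have $U_{j+1}\le(1+|z_j|)U_j$. Along a run of zeros in the itinerary, Lemma 6(b) gives $\sum|z_j|<2$, so $\log U$ grows by at most $2$. At a nonzero letter with $j<n$ we have $|z_j|\le2U_j+2$, so $U_{j+1}\le4U_j^2$. This proves the upper bound.

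For the lower bound, suppose $j<n$, $\omega_j\ne0$ and, say, $|u_j|=U_j\ge8$. Then $|v_j|\le2$ and
$$|v_{j+1}|\ge U_j|z_j|-2>2 .$$
Since $x\in\mathcal K^{(j+1)}$, this forces $|u_j-z_jv_j|\le2$, so $|z_j|\ge(U_j-2)/2$. Hence $U_{j+1}\ge U_j^2/4$.

Consequently there are absolute constants $c_0\le1$ and $R_0\ge2/c_0$ such that $r_{j+1}\ge c_0r_j^2$ at every nonzero letter with $r_j\ge R_0$.

Let $r_*>2$ be the minimum of $r$ on the given compact set. By Lemma 6(a), $r'-r$ has a positive lower bound on the compact set of states with $r_*\le r\le R_0$ and $|z|\ge1$. As $r$ never decreases, it reaches $R_0$ after boundedly many nonzero letters. Each later nonzero letter at least doubles $\log(c_0r)$. Together with $U_n\ge2$, this proves the lower bound. ∎

### B.2 Counting words

The *cost* of a word $\omega$ of length $n$ is $S(\omega)=\sum_{j<n}2^{m_j}$. Appending a letter to a nonempty word at most triples its cost.

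Let $W(T)$ be the number of words of cost at most $T$. Let $W_m(T)$ count those that have exactly $m$ nonzero letters and end in a nonzero letter. Counting them is a variant of Mahler's binary partition problem (de Bruijn, 1948).

**Lemma 8 (Counting).** *Both $\log W(T)$ and $\log\max_mW_m(T)$ equal $\Phi(T)+O(\log T)$.*

*Proof.* A word counted by $W_m$ consists of $m$ blocks $0\cdots0\pm$, of lengths $l_0,\dots,l_{m-1}\ge1$. Its cost is $\sum l_j2^j$, so $W_m(T)=0$ unless $2^m\le T+1$. Comparing lattice points with the volume of a simplex gives
$$\operatorname{Vol}_m(T-2^m)\le2^{-m}W_m(T)\le \operatorname{Vol}_m(T),\qquad \operatorname{Vol}_m(T)=\frac{\max(T,0)^m}{m!\,2^{m(m-1)/2}} .$$
Uniformly for $2^m\le T+1$, Stirling's formula yields
$$\log \operatorname{Vol}_m(T)=m\log\frac T{\log T}-\frac{m^2}2\log2+O(\log T).$$
This is at most $\Phi(T)+O(\log T)$. That value is attained at $m=\lfloor\log_2(T/\log T)\rfloor$, where $2^m\le T/2$ for large $T$.

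Appending $+$ to a word shows $W(T)\le\sum_mW_m(3T)$. It remains to note that
$$\Phi(CT)=\Phi(T)+O(\log T)\quad\text{for every fixed }C>0. \tag{6}$$
∎

### B.3 Paths of supercritical states

Let $t\mapsto x(t)$ be a continuous path of supercritical states. Call an open interval *$n$-full* if its ends can be labelled negative and positive so that the following holds. For each $j\ge n$, we have $z_j<-2$ near the negative end and $z_j>2$ near the positive end.

**Lemma 9 (Subdivision).** *An $n$-full interval $I$ contains disjoint $(n+1)$-full intervals $I_-,I_0,I_+$ on which $z_n<-1$, $|z_n|<1$ and $z_n>1$, respectively.*

*Proof.* Traverse $I$ from its negative end. Let $I_-$ run to the first point where $z_n=-1$. Let $I_0$ run from the last such point to the next point where $z_n=1$. Let $I_+$ run from the last point where $z_n=1$ to the positive end.

Where $z_n=-1$ we have $q_{n+1}=0$, so $z_j>2$ for all $j>n$ by Lemma 6(c). Where $z_n=1$ we have $p_{n+1}=0$, so $z_j<-2$ for all $j>n$. Hence all three intervals are $(n+1)$-full. ∎

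Iterating gives an $(n+|\omega|)$-full interval $I_\omega$ for each word $\omega$. On it, the itinerary from time $n$ begins with $\omega$.

**Proposition 10 (Lower bound).** *Suppose the path is Lipschitz on a compact interval that contains a full interval. Let $X$ be the set of parameters at which some $z_n$ vanishes. Then $\log N(X,e^{-T})\ge\Phi(T)-O(\log T)$.*

*Proof.* Replacing the path by an iterate, assume the interval is $0$-full. For a word $\omega$ of length $n\ge1$, choose $\zeta\in I_\omega$ with $z_n(\zeta)=0$. Then $x(\zeta)\in\mathcal K$.

On the unit ball about $x_j(\zeta)$, both $x\mapsto x'$ and $x\mapsto z$ are $CU_j^2$-Lipschitz. Lemma 7 gives $\prod_{j\le n}CU_j^2\le e^{CS(\omega)}$. By induction on $j$, we obtain $|z_n(t)|\le1$ whenever $|t-\zeta|\le e^{-CS(\omega)}$. So $\zeta$ is at least this far from the ends of $I_\omega$.

No word counted by $W_m$ is a prefix of another, so their intervals are disjoint. This gives $W_m(cT)$ points of $X$ at mutual distances greater than $e^{-T}$. Apply Lemma 8 and (6). ∎

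## C Dynamics along admissible lines

### C.1 Preliminary results

Fix an admissible line $\ell$. The set $\mathcal K^{(0)}\cap\ell$ is compact because $k\neq0$, so Lemma 7 applies on it. All constants below are locally uniform in $(k,h,y)$.

Along $\ell$, the polynomial $z_n(t)$ has degree $2\cdot3^n$ and leading coefficient $k^{3^n}$. Let $t_0$ be the point where $p=0$ if $k>0$, and the point where $q=0$ if $k<0$. By Lemma 6(c), the two components $I^1,I^2$ of $\ell\setminus\{t_0\}$ are $0$-full.

**Lemma 11 (Real roots).** *For $s\in[-2,2]$, all roots of $z_n-s$ are real and simple. Each interval $I^i_\omega$ with $|\omega|=n$ contains exactly one, denoted $\zeta^i_\omega(s)$. These intervals cover $\mathcal K_y\cap\ell$.*

*Proof.* There are $2\cdot3^n$ disjoint $n$-full intervals, and each contains a root. This exhausts the degree.

Taking $s=\pm1$ shows that $I^i_\omega$ consists of its three subintervals and two dividing points. These points and $t_0$ lie outside $\mathcal K$ by Lemma 6(c). ∎

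The next lemma is where we use the matrices. Let $\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. For a differentiable path $M(t)\in SL_2(\mathbb R)$, the matrix $\Sigma_M=M^\top\Omega\dot M$ is symmetric, because $M^\top\Omega M=\Omega$. Call $M$ *monotone* if $\Sigma_M\succeq0$, and then put
$$\delta(M)=\sqrt{\det\Sigma_M}=\sqrt{\det\dot M}.$$

**Lemma 12 (Monotone paths).** *Products of monotone paths are monotone, and $\delta(M_1M_2)\ge\delta(M_1)+\delta(M_2)$. If $M$ is monotone and $\tau=\operatorname{tr}M$, then*
$$\delta(M^2)^2=\dot\tau^2+\tau^2\delta(M)^2\qquad\text{and}\qquad\dot\tau^2\ge(4-\tau^2)\,\delta(M)^2 .$$

*Proof.* We have $\Sigma_{M_1M_2}=M_2^\top\Sigma_{M_1}M_2+\Sigma_{M_2}$. Minkowski's determinant inequality gives the first claim.

Since $M^2=\tau M-I$, its derivative is $M(\dot\tau I+\tau M^{-1}\dot M)$. The matrix $M^{-1}\dot M$ is traceless, so taking determinants gives the identity. Combining it with $\delta(M^2)\ge2\delta(M)$ gives the inequality. ∎

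**Lemma 13 (Expansion).** *Let $n\ge2$ and $g\in\{u_n,v_n,z_n\}$. At every point of $\ell$ where $|g|\le2$,*
$$\dot g^2\ge|k|\,(4-g^2)\prod_{j=1}^{n-2}U_j .$$

*Proof.* The paths (3) have $\Sigma_A=\Sigma_B=\operatorname{diag}(1,0)$, so all $A_n,B_n$ are monotone. Put $\alpha_n=\delta(A_n)$ and $\beta_n=\delta(B_n)$. Lemma 12 gives $\alpha_1\ge1$, $\beta_1\ge|k|$ and
$$\alpha_{n+1}\ge\max(2,|\operatorname{tr}A_n|)\,\alpha_n+\beta_n,\qquad\beta_{n+1}\ge\alpha_n+\max(2,|\operatorname{tr}B_n|)\,\beta_n .$$
By Theorem 1, $\alpha_{n+1}\beta_{n+1}\ge U_n\alpha_n\beta_n$. Each of $\alpha_n$, $\beta_n$ and $\delta(A_nB_n)$ is at least $\alpha_{n-1}+\beta_{n-1}\ge\sqrt{\alpha_{n-1}\beta_{n-1}}$. Now apply the last inequality of Lemma 12. ∎

For $g$ as in Lemma 13, each component of $\{|g|<2\}$ is mapped monotonically onto $(-2,2)$. Call its closure a *band* of $g$.

Lemma 11, with $s=0$ and $s=-y$, shows that $g$ has only real roots. Hence $|g|$ has no positive local minimum, and $\{|g|\le2\}$ is the union of the bands. Every band lies in $\mathcal K^{(n)}$. For $g=z_n$ this holds because $|u_nv_n|\le4$ there.

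On a band $\mathcal B$, write $g=2\cos\varphi$ with $\varphi\in[0,\pi]$. Lemma 13 says $\dot\varphi^2\ge|k|\prod_{j=1}^{n-2}U_j$. For $|\omega|=n\ge3$ we have $\sum_{j=1}^{n-2}2^{m_j}\ge S(\omega)/4$. Using first $U_j\ge2$ and then Lemma 7, we obtain
$$|\mathcal B|\le C2^{-n/2},\qquad|\mathcal B\cap I^i_\omega|\le Ce^{-cS(\omega)}. \tag{7}$$

**Proposition 14 (Approximation).** *For large $T$, every point of $\mathcal K_y\cap\ell$ is within $Ce^{-cT}$ of the set*
$$Z(T)=\{t_0\}\cup\{\zeta^i_\omega(s):\ i\in\{1,2\},\ S(\omega)\le3T,\ s\in\{-1,0,1\}\}.$$
*This set has at most $6W(3T)+1$ elements.*

*Proof.* Let $t\in\mathcal K_y\cap I^i$. Let $\omega$ be the shortest prefix of its itinerary with cost at least $T$, and let $n=|\omega|$. Then $S(\omega)\le3T$. The point $t$ lies in a band $\mathcal B$ of $u_n$ or $v_n$.

If $\mathcal B$ contains an end of $I^i_\omega$, that end belongs to $Z(T)$, and (7) bounds its distance from $t$.

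Otherwise $\mathcal B\subset I^i_\omega$. The band $\mathcal B$ contains a zero of $u_nv_n$, where $|z_n|=|y|\le2$. So it meets $I^i_\omega\cap\{|z_n|\le2\}$, which by Lemma 11 is a single band of $z_n$. Applying (7) to both bands gives
$$|t-\zeta^i_\omega(0)|\le Ce^{-cS(\omega)}. \tag{8}$$
∎

### C.2 Proof of Theorem 2

*Three outcomes.* Outside $\mathcal K$, Lemma 6(d) gives the third outcome. If some $z_n=0$, the orbit stops at a point with $|uv|\le2$, so it lies in $\mathcal K$. If $x\in\mathcal K$ and no $z_n$ vanishes, then $m_n\to\infty$ by Lemma 6(b), and Lemma 7 gives the second outcome. Lemma 6(b) also shows that an orbit stops exactly when its itinerary is eventually zero.

*Cantor structure.* The set $\mathcal K_y\cap I^i$ is compact, since $t_0\notin\mathcal K_y$. By Lemma 11 the itinerary is continuous on it. Its image contains every eventually zero sequence, so by compactness it contains every sequence.

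For injectivity, we show that each $t\in\mathcal K_y\cap I^i$ equals $\lim_n\zeta^i_{\omega|n}(0)$, where $\omega|n$ is the prefix of length $n$ of its itinerary. This is clear if the orbit stops.

Otherwise $r_n(t)\to\infty$. By Lemma 6(a), there is a fixed neighborhood of $t$ on which $r_n>6$, and hence $U_n>2$, for all large $n$. By (7), a band of $u_n$ or $v_n$ through $t$ lies in this neighborhood once $n$ is large. It then contains no point with $|u_n|=|v_n|$. The finite ends of $I^i_{\omega|n}$ are such points, so the band lies inside $I^i_{\omega|n}$. The argument for (8) now gives the limit.

*Covering law.* The upper bound follows from Proposition 14, Lemma 8 and (6). The lower bound is Proposition 10, applied to the closure of the bounded interval $I^1_0$. ∎

## D Step sizes and regularization

### D.1 Preliminary results

Changing the step size also changes the normalized target. We therefore need to control $\mathcal K$ across different lines and targets.

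**Proposition 15 (Volume bound).** *Let $X$ be a compact set of supercritical states with $|y|<2$. For large $T$, the $e^{-T}$-neighborhood of $\mathcal K\cap X$ has volume at most $Ce^{-T}W(CT)$. The same bound holds for area within the plane $y=0$.*

*Proof.* It suffices to work near one admissible line. Fix its slope $k$ and use the coordinates $(t,h,y)=(u,v-ku,y)$. Let $(h,y)$ range over a small rectangle. Let $t$ range over a bounded interval that contains $\mathcal K^{(0)}\cap\ell$ for all these lines. We claim that in this box, wherever $|z_n|<2$,
$$|\partial_hz_n|+|\partial_yz_n|\le C|\partial_tz_n|. \tag{9}$$

Admissibility is an open condition. So there is $\kappa>0$ such that every line through a point of the box with slope $k+s$, $|s|\le\kappa$, is admissible. By Lemma 11, $\partial_tz_n+s\,\partial_hz_n\ne0$ for all these $s$. Hence $\kappa|\partial_hz_n|<|\partial_tz_n|$.

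For the $y$-derivative, regard $z_n=\operatorname{tr}A_nB_n$ as a function of $(A,B)\in SL_2(\mathbb R)^2$. Tangent vectors correspond to pairs $(\Sigma_A,\Sigma_B)$ of symmetric matrices. Let $F(\Sigma_A,\Sigma_B)$ be the derivative of $z_n$ at the point (3). By Lemma 12, this linear functional does not vanish on pairs of positive definite matrices. Therefore
$$|F(\Sigma_A,\Sigma_B)|\le\max(\|\Sigma_A\|,\|\Sigma_B\|)\,|F(I,I)|.$$
The matrices (3) depend smoothly on $y$, so $|\partial_yz_n|\le C|F(I,I)|$.

The direction $(I,I)$ is $\dot A=A\Omega^{-1}$, $\dot B=B\Omega^{-1}$. It leaves $AB^{-1}$, and hence $y$, unchanged. Thus $|F(I,I)|\le C(|\partial_tz_n|+|\partial_hz_n|)$. This proves (9).

The order of the intervals $I^i_\omega$ along $\ell$ does not depend on $(h,y)$. So each simple root $\zeta^i_\omega(s)$ is a smooth function of $(h,y)$. By (9), the points of $Z(T)$ are Lipschitz functions of $(h,y)$ with one common constant. By Proposition 14, $\mathcal K$ lies within $Ce^{-cT}$ of at most $6W(3T)+1$ such graphs. Rescaling $T$ gives both bounds. ∎

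### D.2 Proof of Theorem 3

By Section 2 we may take $d=1$. The set $\{r>|y|\}$ is the complement of a segment or a point, and on it $\eta_c<2/|y|$. Define
$$\Psi(\theta,\eta)=(\sqrt\eta\,\theta,\ \eta y)\qquad\text{on the open set}\qquad\{\eta_c(\theta)<\eta<2/|y|\}.$$
Its values are supercritical states. By Theorem 2, $\Lambda(\theta)$ is the union of the zero sets of the functions $\eta\mapsto z_n(\Psi(\theta,\eta))$. It is contained in $\Gamma(\theta)=\{\eta:\Psi(\theta,\eta)\in\mathcal K\}$.

*Upper bound.* Let $\Theta\times J$ be a compact box in the domain of $\Psi$. If $y\ne0$, then $\Psi$ is a diffeomorphism onto its image. If $y=0$, it is a dilation of the plane for each $\eta$. In either case, Proposition 15 shows that
$$\{(\theta,\eta)\in \Theta\times J:\ \operatorname{dist}(\eta,\Gamma(\theta)\cap J)\le e^{-T}\}$$
has measure at most $Ce^{-T}W(CT)$. Its slice at $\theta$ has length at least $ce^{-T}N(\Gamma(\theta)\cap J,e^{-T})$.

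By Markov's inequality and the Borel–Cantelli lemma, almost every $\theta\in\Theta$ satisfies
$$N(\Gamma(\theta)\cap J,e^{-T})\le T^2W(CT)\qquad\text{for all large integers }T.$$
The interiors of countably many boxes cover the domain. With Lemma 8, this gives the upper bound in (1) for almost every $\theta$ and every compact $J$. In particular, $\Gamma(\theta)$ is a null set.

*Lower bound.* Every supercritical point lies on an admissible line. So by Lemma 11, zero is a regular value of $z_n\circ\Psi$. By Sard's theorem, for almost every $\theta$ all zeros of all the functions $\eta\mapsto z_n(\Psi(\theta,\eta))$ are simple. Thus $\Lambda(\theta)$ is countable.

Let $J$ contain such a zero of $z_n$ in its interior. Then $z_n(J)\supset[-s,s]$ for some $s\in(0,1]$. By Lemma 6(b), $z_{n+1}(J)\supset[-2s,2s]$. Repeating this, we find $j$ with $z_j(J)\supset[-1,1]$.

The interval between a point with $z_j=-1$ and a point with $z_j=1$ is $(j+1)$-full. Proposition 10 gives the lower bound in (1). Since $J$ can be arbitrarily short, $\Lambda(\theta)$ has no isolated points.

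*Accumulation at $\eta_c$.* At $\eta=\eta_c$ the normalized state has $D=0$, so its residuals are $2\cos(3^n\varphi)$. Since tripling is ergodic, for almost every $\varphi$ they take both signs infinitely often.

The initial residual $2\cos\varphi=2(uv-y)/r(\theta)$ is a nonconstant analytic function on the connected set $\{r>|y|\}$. It therefore pulls null sets back to null sets. So the same sign property holds for almost every $\theta$.

Since $\Gamma(\theta)$ is null, there are $\eta\notin\Gamma(\theta)$ arbitrarily close to $\eta_c$ from above. For such $\eta$ the sign of $z_n$ is eventually constant, by Lemma 6(d). Hence some $z_n$ has opposite signs at $\eta_c$ and $\eta$, and vanishes between them. ∎

### D.3 Proof of Theorem 4

The regularized map is $G_\lambda(u,v)=((1-\lambda)u-zv,\ (1-\lambda)v-zu)$. We use Theorem 5 of Liang and Montúfar (2025), which in normal form reads:

> If $0<\lambda\le\min\{1-|y|,\frac12\}$, then almost every point of $\{r<2-\lambda\}$ lies in $\mathcal D_\lambda$.

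*Outer bound.* The inequality $|u'|\ge|u|(v^2-1)-2|v|$ from Lemma 6(d) holds for all $\lambda\in[0,1]$. So every orbit that enters $\{|u|,|v|>2\}$ diverges. A compact set that misses $\mathcal K_y$ is mapped into this open set by some $G^n$. By continuity, the same holds for $G^n_\lambda$ when $\lambda$ is small.

*Inner bound.* Let $O$ be an open set that meets $\mathcal K_y$. If it meets $\mathcal E_y$, then it meets $\{r<2-\lambda\}$ for small $\lambda$, and we are done.

Otherwise, by Theorem 2 and Lemma 11, $O$ contains a simple zero of some $z_n$ on an admissible line. At that point $w_n=2r_n>4$. Choose a segment in $O$ on which $4<w_n<\bar w$ for some constant $\bar w$, and at whose ends $z_n$ has opposite signs.

Call a path a *crossing* if it lies in $\{|z|\le\frac32\lambda,\ w\le\bar w\}$ and joins $z=-\frac32\lambda$ to $z=\frac32\lambda$. For small $\lambda$, the image of the segment under $G_\lambda^n$ contains a crossing. On any crossing, one step of $G_\lambda$ gives
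$$z'=(1-w)z-2\lambda y+O(\lambda^2),\qquad w'=w-2\lambda w-4yz+O(\lambda^2),$$
with constants depending only on $\bar w$.

Suppose $w\ge3.9$ along a crossing. For small $\lambda$ we then have $w'\le w-\lambda$ along it. At its ends $z=\pm\frac32\lambda$ we have $\mp z'>\frac32\lambda$. So its image contains a crossing whose maximum of $w$ is smaller by at least $\lambda$.

This cannot continue forever. Hence some crossing contains a point with $w<3.9$. At that point, for small $\lambda$,
$$r\le w/2+\sqrt{|yz|}<2-\lambda .$$

Thus some iterate of $G_\lambda$ maps a nonempty open subset of $O$ into $\{r<2-\lambda\}$. The origin is fixed by $G_\lambda$, with Jacobian determinant $(1-\lambda)^2-y^2\ne0$. So this iterate is a polynomial map whose Jacobian determinant is nonzero almost everywhere, and it pulls null sets back to null sets. Almost every point of that open subset therefore lies in $\mathcal D_\lambda$. ∎

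## E The Schrödinger operator

**Proof of Theorem 5.** Take $y=2$ and $\ell=\{(E-V_a,E-V_b):E\in\mathbb R\}$. This line is admissible because $V_a\ne V_b$. The transfer matrices
$$A=\begin{pmatrix}E-V_a&-1\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}E-V_b&-1\\1&0\end{pmatrix}$$
satisfy $\operatorname{tr}AB^{-1}=2$. Conjugation by $\operatorname{diag}(1,-1)$ transposes both, so reversing a product of them preserves its trace.

By Floquet theory, the spectrum of a periodic operator is the set of energies at which the transfer matrix over one period has trace in $[-2,2]$. By Theorem 1, $\mathcal K^{(n)}\cap\ell$ is therefore the union of the spectra of the two periodic operators with periods $\sigma^n(a)$ and $\sigma^n(b)$.

Both $\sigma^2(a)=aabaababb$ and $\sigma^2(b)=aababbabb$ contain all four two-letter words. Hence $\xi$ and the periodic sequences with periods $\sigma^{n+2}(a)$ and $\sigma^{n+2}(b)$ all have the same subwords of length $3^n$. These are the subwords of that length in $\sigma^n(aa)$, $\sigma^n(ab)$, $\sigma^n(ba)$ and $\sigma^n(bb)$.

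We now use a standard cutoff argument. Suppose the potentials of $H_1$ and $H_2$ have the same subwords of length $M\ge2$. Let $E\in\operatorname{spec}H_1$, and choose a unit vector $\psi$ with $\|(H_1-E)\psi\|\le\varepsilon$. Its restrictions $\phi_j=\mathbf 1_{[j,j+M)}\psi$ satisfy
$$\sum_j\|\phi_j\|^2=M,\qquad\sum_j\|(H_1-E)\phi_j\|^2\le2M\varepsilon^2+8 .$$
So some $\phi_j\ne0$ has $\|(H_1-E)\phi_j\|^2\le(2\varepsilon^2+8/M)\|\phi_j\|^2$. A translate of $\phi_j$ satisfies the same bound for $H_2$. Letting $\varepsilon\to0$ and exchanging roles, the two spectra are within Hausdorff distance $\sqrt{8/M}$.

It follows that $\mathcal K^{(n)}\cap\ell$ converges to $\operatorname{spec}H$ in the Hausdorff metric. These compact sets decrease to $\mathcal K_2\cap\ell$, so $\operatorname{spec}H=\mathcal K_2\cap\ell$. The remaining claims follow from Theorem 2. ∎
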